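# Submonotonicity and the Multiplicity of Isolated Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far from monotone a mapping on a Euclidean space must be before an isolated, metrically subregular zero can be a multiple one. For a locally maximal submonotone mapping with violation $\tau$ and modulus of subregularity $\rho$, the answer depends only on $\chi=\tau(\rho-\rho^{-1})/\sqrt{1+4\tau}$. For a locally maximal hypomonotone mapping with violation $\sigma$, the corresponding number is $\chi=\sigma\rho$. The multiplicity, defined as the absolute value of the fixed point index of the resolvent, equals one if $\chi<1$ and is at most one if $\chi<5/4$. For potential mappings, which include gradients and subdifferentials of weakly convex functions, it is at most one if $\chi<5/3$. The three constants are sharp in every dimension $n\ge2$. Below the last two thresholds, metric regularity with modulus $\rho$ implies strong metric regularity, provided that the perturbed problems have isolated solutions. This proviso is automatic in the plane and for semialgebraic mappings.

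**MSC2020 Subject Classifications:** Primary: 49J53, 47H11; secondary: 47H05, 90C31

**Keywords:** submonotone • hypomonotone • metric subregularity • strong metric regularity • topological degree • proximal point algorithm

## 1. Introduction

An isolated zero of a maximal monotone mapping behaves like a simple root. It survives perturbation, and the resolvents are single valued around it. If the mapping is *metrically regular* there, then it is *strongly* metrically regular, so the perturbed solution is locally unique (Kenderov [13]; see Dontchev and Rockafellar [6, section 3G]). Without monotonicity, a zero can be multiple. The mapping $z\mapsto z^2/|z|$ of the complex plane is metrically regular, yet its zero splits in two under every nonzero constant perturbation.

Luke and Tam [16] measure the failure of monotonicity by the *violation* $\tau$ of a *submonotone* mapping. They prove local linear convergence of the proximal point algorithm under hypotheses that, for unit steps, include $\tau(1+\rho)^2<1/2$, where $\rho$ is a constant of metric subregularity. Their theorem lies between two earlier approaches. In that of Pennanen [20], the localized resolvents are single valued. In that of Aragón Artacho et al. [1], metric regularity is assumed, and several proximal sequences may start from one point. We ask how large $\tau$ and $\rho$ must be before a zero can be multiple, and hence before the second situation really differs from the first.

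Metric regularity is known to imply strong regularity under various structural assumptions. Dontchev and Rockafellar [5] proved this for variational inequalities over polyhedra. Ma and Sun [17] extended it to $C^2$-cone reducible sets by a degree argument and gave a counterexample over a general semialgebraic convex set. Ouyang and Milzarek [19] give a second subderivative criterion for definable prox-regular subdifferentials. The implication can also fail for gradients of piecewise quadratic functions (Klatte and Kummer [14]). The closest quantitative result known to us is that of Drusvyatskiy et al. [7, lemma 3.6 and the preceding discussion]. It applies to subdifferentials for which the product of the modulus of regularity and a lower curvature constant is less than one.

We show that the value one is not the barrier, and we find the values that are. For a locally maximal submonotone or hypomonotone mapping, let $\chi$ be the number defined in the abstract. Theorem 2 states that an isolated subregular zero has multiplicity at most one when $\chi<5/4$, and also when $\chi<5/3$ if the mapping is potential. Theorem 3 deduces strong regularity from metric regularity in the same ranges, provided that the perturbed problems have isolated solutions. At either threshold, the multiplicity can already be $2^{\lfloor n/2\rfloor}$ in dimension $n$.

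The proofs have two ingredients. The first is a hyperbolic rotation of the graph that turns the violation into a Lipschitz constant $R$, with $\chi=(R+R^{-1})/2$, while normalizing the modulus of regularity to one. The threshold $5/4$ corresponds to $R=2$. For Lipschitz mappings this constant is known from the work of Gromov [10] on spheres, of Maleva [18] on planar Lipschitz quotients, and of Kauranen et al. [12] on mappings of bounded length distortion. The second ingredient, and the main step of the paper, is Theorem 1: for gradients, the sharp constant is $R=3$ in every dimension $n\ge2$. Guerra and Tione [11] recently proved constancy of the Morse index for quasiregular gradient mappings. Our question concerns the Brouwer index instead, and its answer appears to be new.

Section 2 collects the facts about regularity and degree that we need. Section 3 develops the two ingredients. Section 4 contains the main results, their consequence for the proximal point algorithm, and the extremal examples.

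## 2. Preliminaries

Throughout, $\mathbb E$ is a Euclidean space of dimension $n$, and $\mathbb B_r$ is the closed ball of radius $r$ about the origin. The point $\bar x$ is a zero of $F:\mathbb E\rightrightarrows\mathbb E$, and $J_{\lambda F}:=(\mathrm{Id}+\lambda F)^{-1}$. In proofs, we translate $\bar x$ to the origin.

**Definition 1 (Regularity).** Let $\rho>0$.

a. $F$ is *strongly metrically subregular* at $\bar x$ with modulus at most $\rho$ if, for each $\rho'>\rho$, we have $\|u-\bar x\|\le\rho'\|v\|$ for all $(u,v)\in\operatorname{gph}F$ near $(\bar x,0)$.

b. $F$ is *metrically regular* at $\bar x$ with modulus at most $\rho$ if, for each $\rho'>\rho$, we have $\operatorname{dist}(x,F^{-1}(y))\le\rho'\operatorname{dist}(y,F(x))$ for all $(x,y)$ near $(\bar x,0)$.

c. $F$ is *strongly metrically regular* at $\bar x$ if (b) holds and $F^{-1}$ has a single-valued localization around $(0,\bar x)$.

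Property (a) is metric subregularity at an isolated zero. Under (c), the localization is Lipschitz near zero with any constant $\rho'>\rho$. If $\operatorname{gph}F$ is locally closed, the Mordukhovich criterion (Rockafellar and Wets [22, theorem 9.43]) states that (b) is equivalent to
$$\|v^*\|\le\rho\|u^*\|\qquad\forall (u^*,v^*)\in N_{\operatorname{gph}F}(\bar x,0),\tag{1}$$
where $N$ denotes the limiting normal cone.

If a continuous mapping $\Phi$ has an isolated zero at the origin, $\operatorname{ind}(\Phi)$ denotes its Brouwer degree on a small ball about the origin. This index is homotopy invariant, multiplicative under compositions and Cartesian products, and equal to $\pm1$ when $\Phi$ is locally injective (Deimling [3, chapter 1]). A mapping is *discrete* if every point is isolated in its fiber.

**Proposition 1 (Černavskiĭ and Väisälä; see Väisälä [24] and Rickman [21, section I.4]).** *Let $\Phi$ be a continuous, open, and discrete mapping from an open ball about the origin into $\mathbb E$, with $\Phi(0)=0$. Then its local indices are all positive or all negative. In particular, if $|\operatorname{ind}(\Phi)|\le1$, then $\Phi$ is injective near the origin.*

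The last assertion holds because the degree is the sum of the local indices over a fiber.

The next lemma gives two cases in which discreteness is automatic. The first is a local form of a result of Bates et al. [2], and the second is due to Fusek [9].

**Lemma 1 (Discreteness).** *Let $\Phi$ be a Lipschitz mapping from an open ball into $\mathbb E$ that is metrically regular at every point for its value there. If $n\le2$, or if $\Phi$ is directionally differentiable, then $\Phi$ is discrete.*

**Proof.** Fix $z_0$. Along some sequence $r\downarrow0$, the mappings $x\mapsto(\Phi(z_0+rx)-\Phi(z_0))/r$ converge locally uniformly to a Lipschitz mapping $\Psi:\mathbb E\to\mathbb E$, which we call a blow-up. Passing to the limit in the regularity inequality gives $\operatorname{dist}(x,\Psi^{-1}(y))\le C\|y-\Psi(x)\|$ for all $x,y$. Thus $\Psi$ is *co-Lipschitz* and, in particular, onto.

If $n=1$, the open mapping $\Phi$ is strictly monotone. Let $n=2$. Continuous co-Lipschitz self-mappings of the plane are discrete (Bates et al. [2, proposition 4.3]), so $\Psi$ has no zero on some circle about the origin. Hence arbitrarily small circles about $z_0$ miss the fiber through $z_0$, and the fibers of $\Phi$ are totally disconnected. By Stoïlow's theorem [23], a continuous open planar mapping with this property is discrete.

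If $\Phi$ is directionally differentiable, then $\Psi=\Phi'(z_0;\cdot)$ is positively homogeneous. Suppose that $z_0$ is not isolated in its fiber. Then $\Psi(e)=0$ for some unit vector $e$. For fixed $x\in\mathbb E$ and $\xi\in\mathbb R$,
$$\Psi\big(e+r(x+\xi e)\big)=(1+r\xi)\,\Psi\Big(e+\frac{rx}{1+r\xi}\Big)=\Psi(e+rx)+O(r^2).$$
A blow-up of $\Psi$ at $e$ is therefore constant on lines parallel to $e$. Its range is a Lipschitz image of a hyperplane and has measure zero, which contradicts surjectivity. □

The following is a classical fact about self-mappings of spheres (Gromov [10, chapter 2]), in the form that we need.

**Proposition 2 (Index of a Lipschitz Mapping).** *Near the origin, let $G$ be $R$-Lipschitz with $G(0)=0$ and $\|G(x)\|\ge\|x\|$. If $R<2$, then $|\operatorname{ind}(G)|\le1$.*

**Proof.** We may assume that $n\ge2$. For small $r$, define $h(x):=G(rx)/\|G(rx)\|$ on the unit sphere, so that $\deg h=\operatorname{ind}(G)$. Because $h(x)$ is the projection of $G(rx)/r$ onto $\mathbb B_1$, the mapping $h$ is $R$-Lipschitz. It therefore multiplies lengths of curves, and hence angles, by at most $R$.

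If $h$ is not onto, its degree is zero. Otherwise, choose $\epsilon>0$ with $\pi-\epsilon>R\pi/2$ and define, by integration over the sphere,
$$k(y):=\int\max\{\epsilon-\angle(h(x),y),0\}\,x\,dx .$$
For $y=-h(z)$, the weight is positive on a nonempty open set. On that set $\angle(h(x),h(z))>\pi-\epsilon$, so $\angle(x,z)>\pi/2$. Thus $\langle k(-h(z)),z\rangle<0$ for all $z$. It follows that $k$ never vanishes and that $(k/\|k\|)\circ(-h)$ is homotopic to the antipodal mapping. Hence $\deg h=\pm1$. □

## 3. Submonotone Mappings and Multiplicity

A two-parameter inequality covers both notions of generalized monotonicity. Fix $s>0$ and $t\ge0$ with $st<1$, and put
$$Q(u,v):=\langle v+su,\;u+tv\rangle .$$

**Definition 2 (Generalized Monotonicity).** The mapping $F$ is *$(s,t)$-monotone* on $U$ in $W$ if $Q(u-u',v-v')\ge0$ for all $(u,v),(u',v')\in\operatorname{gph}F\cap(U\times W)$. It is *maximal* if no point of $U\times W$ can be added to its graph without losing this property.

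This is a reparametrization of a case of the semimonotonicity of Evens et al. [8]. The choice $(s,t)=(\sigma,0)$ gives hypomonotonicity with violation $\sigma$. If $t=s$, then
$$Q(u,v)=(1-s)^2\big(\langle u,v\rangle+\tau\|u+v\|^2\big),\qquad\tau:=s/(1-s)^2,$$
and we recover submonotonicity with violation $\tau$ (Luke and Tam [16, definition 2]). For $\rho>0$, define
$$\chi:=\frac{s\rho-t/\rho}{1-st}.\tag{2}$$
In the two special cases, this equals $\sigma\rho$ and $\tau(\rho-\rho^{-1})/\sqrt{1+4\tau}$, respectively. The number $\chi$ increases continuously with $\rho$, and $\chi=1$ exactly when $\rho=1/s$.

**Assumption 1 (Local Maximality).** *The mapping $F$ is maximal $(s,t)$-monotone on a neighborhood $U$ of $\bar x$ in a neighborhood $W$ of zero.*

**Definition 3 (Potential Mappings).** The mapping $F$ is *potential* at $\bar x$ if $\oint\langle v,du\rangle=0$ along every closed Lipschitz curve $(u,v)$ in $\operatorname{gph}F$ that stays in some fixed neighborhood of $(\bar x,0)$.

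Gradients of $C^1$ functions are potential by the chain rule. So is $\partial f$ when $f$ is weakly convex or, more generally, prox-regular and subdifferentially continuous at $\bar x$ for zero. Indeed, for some $r\ge0$, any two points of the graph near $(\bar x,0)$ then satisfy $f(u')\ge f(u)+\langle v,u'-u\rangle-\frac r2\|u'-u\|^2$. Exchanging the two points gives
$$|f(u')-f(u)-\langle v,u'-u\rangle|\le\|v'-v\|\,\|u'-u\|+\tfrac r2\|u'-u\|^2,$$
and it remains to sum over fine partitions of the curve.

Submonotone graphs are Lipschitz graphs in Minty's coordinates (Luke and Tam [16, proposition 4]). The coordinates below have the further property that they preserve the regularity inequalities exactly.

**Proposition 3 (Normal Form).** *Let $\bar x=0$, $\rho>1/s$, and $R:=\chi+\sqrt{\chi^2-1}$. There is $\vartheta>0$ such that the invertible linear mapping $M:(u,v)\mapsto(a,b)$ given by*
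$$a=u\cosh\vartheta+\rho v\sinh\vartheta,\qquad b=u\sinh\vartheta+\rho v\cosh\vartheta$$
*satisfies*
$$\rho^2\|v\|^2-\|u\|^2=\|b\|^2-\|a\|^2,\qquad Q(u,v)=\frac{1-st}{2\rho R}\big(R^2\|a\|^2-\|b\|^2\big).\tag{3}$$
*Under Assumption 1, $M(\operatorname{gph}F)$ coincides near the origin with the graph of an $R$-Lipschitz mapping $G:\mathbb E\to\mathbb E$ with $G(0)=0$. Conversely, for any such $G$, the set $M^{-1}(\operatorname{gph}G)$ is the graph of a mapping $F$ that is maximal $(s,t)$-monotone on $\mathbb E$ in $\mathbb E$. In both situations, the following hold.*

a. *$\|u\|\le\rho\|v\|$ on $\operatorname{gph}F$ near the origin if and only if $\|G(a)\|\ge\|a\|$ near zero.*

b. *$F$ is metrically regular at zero with modulus at most $\rho$ if and only if $G$ is so with modulus at most one.*

c. *$F$ is potential at zero if and only if $G$ is a gradient near zero.*

**Proof.** Put $p:=\rho v+u$ and $q:=\rho v-u$, and let
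$$\alpha:=(s\rho+1)(\rho+t),\qquad\beta:=(s\rho-1)(\rho-t).$$
Because $\rho>1/s>t$, we have $\alpha>\beta>0$. Expanding gives
$$4\rho^2Q(u,v)=\alpha\|p\|^2+\beta\|q\|^2-2\rho(1-st)\chi\,\langle p,q\rangle,\qquad\alpha\beta=\rho^2(1-st)^2(\chi^2-1).$$
Define $\vartheta$ by $e^{4\vartheta}=\alpha/\beta$. Since $b+a=e^{\vartheta}p$ and $b-a=e^{-\vartheta}q$,
$$\langle p,q\rangle=\|b\|^2-\|a\|^2,\qquad\alpha\|p\|^2+\beta\|q\|^2=2\sqrt{\alpha\beta}\,\big(\|a\|^2+\|b\|^2\big).$$
Together with $R^{-1}=\chi-\sqrt{\chi^2-1}$, these identities give (3).

By (3), a graph is $(s,t)$-monotone exactly when its image under $M$ is the graph of an $R$-Lipschitz mapping on a subset of $\mathbb E$. This proves the converse assertion. Under Assumption 1, Kirszbraun's theorem extends $M(\operatorname{gph}F\cap(U\times W))$ to the graph of an $R$-Lipschitz mapping $G$ on $\mathbb E$. By maximality, $\operatorname{gph}F$ and $M^{-1}(\operatorname{gph}G)$ agree on $U\times W$.

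Assertion (a) is immediate from (3). Normal vectors to the two graphs are related by $(u^*,v^*)=M^\top(a^*,b^*)$, so
$$\rho^2\|u^*\|^2-\|v^*\|^2=\rho^2\big(\|a^*\|^2-\|b^*\|^2\big),$$
and (b) follows from (1). Along closed Lipschitz curves, integration by parts gives $\oint\langle b,da\rangle=\rho\oint\langle v,du\rangle$, which proves (c). □

In particular, under Assumption 1, $\operatorname{gph}F$ is an $n$-dimensional manifold near $(\bar x,0)$. A *chart* is a homeomorphism $z\mapsto(u(z),v(z))$ from a neighborhood of the origin of $\mathbb E$ onto a neighborhood of $(\bar x,0)$ in $\operatorname{gph}F$ that sends the origin to $(\bar x,0)$.

**Definition 4 (Multiplicity).** Under Assumption 1, the *multiplicity* of an isolated zero $\bar x$ is $m(F,\bar x):=|\operatorname{ind}(v(\cdot))|$, computed in any chart.

A change of chart has index $\pm1$, so the choice is immaterial. Two charts are useful; we describe them for $\bar x=0$.

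First, let $\lambda\in(t,1/s)$. Then $Q(-\lambda w,w)=(1-s\lambda)(t-\lambda)\|w\|^2<0$ for $w\ne0$. By compactness, $\|(u,v)\|\le C\|u+\lambda v\|$ whenever $Q(u,v)\ge0$. Thus $(u,v)\mapsto u+\lambda v$ is bi-Lipschitz on every $(s,t)$-monotone graph, and such a graph is maximal if this mapping is onto. Under Assumption 1, invariance of domain shows that its inverse is a chart, the *Minty chart*. There $u(\cdot)$ is the localized resolvent $J_{\lambda F}$ and $\lambda v(\cdot)=\mathrm{Id}-J_{\lambda F}$. Hence the multiplicity is the absolute value of the fixed point index of the resolvent.

Second, in the chart $a\mapsto M^{-1}(a,G(a))$, we have $\rho v(a)=G(a)\cosh\vartheta-a\sinh\vartheta$. If $\|G(a)\|\ge\|a\|$ near zero, the last term can be removed by a linear homotopy, so
$$m(F,0)=|\operatorname{ind}(G)|.\tag{4}$$

The multiplicity also governs proximal steps that are too long for the Minty chart.

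**Proposition 4 (Long Steps).** *Let Assumption 1 hold, let $F$ be strongly metrically subregular at $\bar x=0$ with modulus at most $\rho$, and let $\lambda>\rho$. In any chart, $|\operatorname{ind}(u+\lambda v)|=m(F,0)$. If $m(F,0)\ge2$, then neither $F^{-1}$ nor $J_{\lambda F}$ has a single-valued localization around $(0,0)$.*

**Proof.** For small $z\ne0$, we have $\|u(z)\|<\lambda\|v(z)\|$. Thus the homotopy $\xi u+\lambda v$, $\xi\in[0,1]$, has no nonzero root near the origin. A single-valued localization would make $v$, respectively $u+\lambda v$, locally injective and hence of index $\pm1$. □

### 3.1. The Index of a Lipschitz Gradient

We now raise the constant in Proposition 2 from two to three for gradients. The idea is to place three copies of the problem side by side and permute them cyclically. This permutation is a rotation through $2\pi/3$, so each intermediate rotation is within $\pi/3$ of a symmetry of the problem.

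The use of a three-cycle is suggested by the cyclic permutation condition of Voevodsky [25] in stable homotopy theory. The relation between cyclic products and iterates is standard in fixed point theory (see Dold [4]). The two envelopes in Step 1 are those of Lasry and Lions [15].

**Theorem 1 (Index of a Lipschitz Gradient).** *Near the origin, let $G=\nabla g$ be $R$-Lipschitz with $G(0)=0$ and $\|G(x)\|\ge\|x\|$. If $R<3$, then $|\operatorname{ind}(G)|\le1$.*

**Proof.** Put $d:=\operatorname{ind}(G)$. We show that $d^3=d$.

Choose $L\in(R,3)$ and $T>0$ such that $c:=T/(T+1)>L/3$. Let $\varphi_r$ be the flow of $\dot x=-G(x)$. For $\xi\in(0,1]$, define
$$\Theta_\xi:=\Big(\mathrm{Id}-\frac\xi LG\Big)\circ\varphi_{\xi T}\circ\Big(\mathrm{Id}+\frac\xi LG\Big)^{-1},\qquad\Theta:=\Theta_1 .$$
The local inverse exists because $R<L$. All three factors fix the origin, depend continuously on $\xi$, and are Lipschitz uniformly in $\xi$. We may therefore take all starting points so small that every point considered below lies in a ball on which the hypotheses hold.

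*Step 1: A separation inequality.* For $a=x+G(x)/L$, put
$$E(a):=g(x)+\frac1{2L}\|G(x)\|^2=g(x)+\frac L2\|a-x\|^2 .$$
We claim that, for small $a$ and $a'$ and for $b:=\Theta(a)$,
$$E(a')=E(a)\quad\Longrightarrow\quad\|a'-b\|^2\ge\frac{2c}{c+L}\big(\|a\|^2+\|b\|^2\big).\tag{5}$$

Let $x(r):=\varphi_r(x)$ and $y:=x(T)$, so that $b=y-G(y)/L$. Put
$$\Delta:=g(x)-g(y)=\int_0^T\|G(x(r))\|^2\,dr,\qquad\mu:=\min_{0\le r\le T}\|x(r)\| .$$
Because $\|G(x(r))\|\ge\|x(r)\|$, we have $\Delta\ge T\mu^2$ and
$$\Big|\frac{d}{dr}\frac12\|x(r)\|^2\Big|\le\|G(x(r))\|^2 .$$
Integrating on both sides of a time at which $\mu$ is attained gives $\Delta\ge\frac12(\|x\|^2+\|y\|^2)-\mu^2$. Eliminating $\mu$ yields $\Delta\ge\frac c2(\|x\|^2+\|y\|^2)$.

Set $E_-:=g(y)-\frac L2\|b-y\|^2$. The inequality $c\|x\|^2+L\|a-x\|^2\ge\frac{cL}{c+L}\|a\|^2$ and its analog for $y$ and $b$ give
$$E(a)-E_-=\Delta+\frac L2\|a-x\|^2+\frac L2\|b-y\|^2\ge\frac{cL}{2(c+L)}\big(\|a\|^2+\|b\|^2\big).\tag{6}$$
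Now write $a'=x'+G(x')/L$. Since $G$ is $L$-Lipschitz, every small $z$ satisfies
$$g(z)\ge g(x')+\langle G(x'),z-x'\rangle-\frac L2\|z-x'\|^2=E(a')-\frac L2\|z-a'\|^2,$$
$$g(z)\le g(y)+\langle G(y),z-y\rangle+\frac L2\|z-y\|^2=E_-+\frac L2\|z-b\|^2 .$$
The choice $z=(a'+b)/2$ gives $E(a')-E_-\le\frac L4\|a'-b\|^2$. Together with (6), this proves (5).

*Step 2: The index of the iterates.* We claim that
$$\operatorname{ind}(\mathrm{Id}-\Theta^j)=d\qquad(j=1,3).\tag{7}$$
If $a=x+(\xi/L)G(x)\ne0$, then
$$g(a)\ge g(x)+\frac{\xi(2-\xi)}{2L}\|G(x)\|^2>g(x).$$
The other two factors of $\Theta_\xi$ do not increase $g$. Hence $g(\Theta_\xi^j(a))<g(a)$ for small $a\neq0$, and $\operatorname{ind}(\mathrm{Id}-\Theta_\xi^j)$ does not depend on $\xi\in(0,1]$. As $\xi\downarrow0$, the Lipschitz continuity of $G$ gives
$$a-\Theta_\xi^j(a)=j\xi\Big(T+\frac2L\Big)G(a)+O(\xi^2\|a\|).$$
Because $\|G(a)\|\ge\|a\|$, the index equals $d$ for small $\xi$. This proves (7).

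*Step 3: Rotating three copies.* The function $g(x_1)+g(x_2)+g(x_3)$ on $\mathbb E^3$ satisfies the hypotheses of the theorem with the same $R$. The objects associated with it in Step 1 are
$$\boldsymbol\Theta(\mathbf a)=(\Theta a_1,\Theta a_2,\Theta a_3),\qquad\mathbf E(\mathbf a)=E(a_1)+E(a_2)+E(a_3).$$
Let $\Sigma\mathbf a:=(a_2,a_3,a_1)$, and note that $\mathbf E\circ\Sigma=\mathbf E$.

Let $\Omega_\theta$ be the rotation of $\mathbb R^3$ through the angle $\theta$ about the axis $(1,1,1)$, acting blockwise on $\mathbb E^3$ and oriented so that $\Omega_{2\pi/3}=\Sigma$. These mappings are orthogonal with determinant one, and
$$\|\Omega_\theta-\Omega_{\theta'}\|=2\sin\frac{|\theta-\theta'|}2\le1\qquad\text{if }|\theta-\theta'|\le\frac\pi3 .$$

Suppose that $\mathbf b:=\boldsymbol\Theta(\mathbf a)=\Omega_\theta\mathbf a$ for some small $\mathbf a\ne0$ and some $\theta\in[0,2\pi/3]$. Put $\mathbf a':=\mathbf a$ if $\theta\le\pi/3$ and $\mathbf a':=\Sigma\mathbf a$ otherwise. Then
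$$\mathbf E(\mathbf a')=\mathbf E(\mathbf a),\qquad\|\mathbf a'-\mathbf b\|\le\|\mathbf a\|=\|\mathbf b\| .$$
By (5), $1\ge4c/(c+L)$, which contradicts $L<3c$. Therefore $\Omega_\theta-\boldsymbol\Theta$ is an admissible homotopy. By (7) and the product formula,
$$\operatorname{ind}(\Sigma-\boldsymbol\Theta)=\operatorname{ind}(\mathrm{Id}-\boldsymbol\Theta)=d^3 .\tag{8}$$

*Step 4: A second computation of the same index.* Introduce the variables $w_2:=a_2-\Theta a_1$ and $w_3:=a_3-\Theta a_2$. The change of variables $\mathbf a\mapsto(a_1,w_2,w_3)$ is a local homeomorphism. Its index is one, as is seen by scaling $\Theta$ to zero. In the new variables, $\Sigma-\boldsymbol\Theta$ is the case $\xi=1$ of
$$(a_1,w_2,w_3)\mapsto\Big(w_2,\;w_3,\;a_1-\Theta\big(\Theta(\Theta a_1+\xi w_2)+\xi w_3\big)\Big),\qquad\xi\in[0,1].$$
At a small root of this mapping, $w_2=w_3=0$ and $a_1=\Theta^3a_1$, so $a_1=0$ by Step 2. For $\xi=0$, the mapping is $\Sigma\circ\big((\mathrm{Id}-\Theta^3)\times\mathrm{Id}\times\mathrm{Id}\big)$, whose index is $d$ by (7). Comparison with (8) gives $d^3=d$. □

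## 4. Multiplicity and Strong Regularity

We can now state the main result.

**Theorem 2 (Multiplicity).** *Let Assumption 1 hold, let $F$ be strongly metrically subregular at $\bar x$ with modulus at most $\rho$, and let $\chi$ be given by (2).*

a. *If $\chi<1$, then $m(F,\bar x)=1$.*

b. *If $\chi<5/4$, then $m(F,\bar x)\le1$.*

c. *If $\chi<5/3$ and $F$ is potential at $\bar x$, then $m(F,\bar x)\le1$.*

**Proof.** In case (a), $\rho<1/s$, so we can choose $\lambda$ with $\max\{\rho,t\}<\lambda<1/s$. In the Minty chart, $u+\lambda v$ is the identity, and Proposition 4 gives $m(F,0)=1$.

In cases (b) and (c), increase $\rho$ so that $\chi>1$ and $\|u\|\le\rho\|v\|$ on the graph near the origin, keeping the strict upper bound on $\chi$. The mapping $G$ of Proposition 3 is then $R$-Lipschitz with $\|G(a)\|\ge\|a\|$ near zero. Since $\chi=(R+R^{-1})/2$, we have $R<2$ in case (b). In case (c), $R<3$ and $G$ is a gradient near zero. The assertions follow from (4), Proposition 2, and Theorem 1. □

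**Remark 1.** The condition $\tau(1+\rho)^2<1/2$ of Luke and Tam [16] implies $\chi<\tau\rho<1/8$. An isolated zero that satisfies it therefore has multiplicity one. For small $\tau$, their condition allows $\rho$ of order $\tau^{-1/2}$, whereas multiple zeros first appear at $\rho\sim5/(4\tau)$, and at $\rho\sim5/(3\tau)$ for potential mappings.

**Theorem 3 (Strong Regularity).** *Let Assumption 1 hold, and let $F$ be metrically regular at $\bar x$ with modulus at most $\rho$. Suppose that $\chi<5/4$, or that $\chi<5/3$ and $F$ is potential at $\bar x$. Suppose also that one of the following holds:*

i. *for every $(u,v)\in\operatorname{gph}F$ near $(\bar x,0)$, the point $u$ is isolated in $F^{-1}(v)$;*

ii. *for some $\lambda\in(t,1/s)$, the localized resolvent $J_{\lambda F}$ is directionally differentiable near $\bar x$, as is the case when $F$ is semialgebraic;*

iii. *$n\le2$.*

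*Then $F$ is strongly metrically regular at $\bar x$.*

**Proof.** Work in a Minty chart, using the given $\lambda$ in case (ii), and put $\Phi(z):=v(z)$. This mapping is Lipschitz. If $F$ is semialgebraic, then $\Phi$ is semialgebraic on a small ball, and hence directionally differentiable there.

For small $z$ and $y$, metric regularity provides $u'\in F^{-1}(y)$ with $\|u'-u(z)\|\le2\rho\|y-\Phi(z)\|$. The point $z':=u'+\lambda y$ satisfies
$$\Phi(z')=y,\qquad\|z'-z\|\le(2\rho+\lambda)\|y-\Phi(z)\| .$$
Thus $\Phi$ is metrically regular, and in particular open, on a small ball. It is discrete there, directly in case (i) and by Lemma 1 in the other two cases.

It follows that $\bar x$ is an isolated zero, so $F$ is strongly metrically subregular at $\bar x$ with modulus at most $\rho$. Theorem 2 gives $|\operatorname{ind}(\Phi)|\le1$. By Proposition 1, $\Phi$ is injective near the origin. Being open, it is a local homeomorphism, and hence $F^{-1}$ has a single-valued localization. □

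**Corollary 1 (Weakly Convex Functions).** *Let $f$ be proper and lower semicontinuous, with $f+\frac\sigma2\|\cdot\|^2$ convex for some $\sigma>0$. Suppose that $f$ is semialgebraic or that $n\le2$. If $\partial f$ is metrically regular at a critical point with modulus at most $\rho$, and $\sigma\rho<5/3$, then it is strongly metrically regular there.*

**Proof.** The mapping $\partial f$ is potential. It is maximal $(\sigma,0)$-monotone because $\partial f+\sigma\,\mathrm{Id}$ is maximal monotone. It is semialgebraic when $f$ is. Apply Theorem 3. □

The critical point need not be a minimizer, and $f$ may include the indicator function of any closed convex semialgebraic set.

A standard argument (compare Pennanen [20]) now shows that, below the thresholds, the convergent proximal sequence of Aragón Artacho et al. [1] is the only local one for long constant steps.

**Corollary 2 (The Proximal Point Algorithm).** *Under the hypotheses of Theorem 3, let $\rho'>\rho$ and $\lambda>2\rho'$. For all small $\delta>0$, the mapping $x\mapsto J_{\lambda F}(x)\cap(\bar x+\mathbb B_\delta)$ is a single-valued contraction of $\bar x+\mathbb B_\delta$ with constant $\rho'/(\lambda-\rho')$. Each point of this ball therefore starts exactly one proximal sequence that remains in the ball, and this sequence converges Q-linearly to $\bar x$.*

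**Proof.** Let $S$ be the $\rho'$-Lipschitz localization of $F^{-1}$. For small $\delta$ and $x\in\mathbb B_\delta$, the mapping $v\mapsto(x-S(v))/\lambda$ is a contraction of $\mathbb B_{2\delta/\lambda}$ into itself, and $S$ maps this ball into $\mathbb B_\delta$. The points of $J_{\lambda F}(x)\cap\mathbb B_\delta$ are exactly the images under $S$ of its fixed points, so there is exactly one. If $u$ and $u'$ correspond to $x$ and $x'$, then $\lambda\|u-u'\|\le\rho'(\|x-x'\|+\|u-u'\|)$. □

We finish by showing that none of the three constants can be increased.

**Proposition 5 (Sharpness).** *Let $n\ge2$, fix $(s,t)$, and choose $\rho$ so that $\chi\in\{1,5/4,5/3\}$. There is a semialgebraic mapping $F$, maximal $(s,t)$-monotone on $\mathbb E$ in $\mathbb E$ and strongly metrically subregular at zero with modulus at most $\rho$, with the following properties.*

a. *If $\chi=1$, then $F$ is a gradient and $m(F,0)=0$.*

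b. *If $\chi=5/4$, then $F$ is metrically regular at zero with modulus at most $\rho$, and $m(F,0)=2^{\lfloor n/2\rfloor}$.*

c. *If $\chi=5/3$, then $F$ has the properties in (b) and is potential.*

*In cases (b) and (c), $F$ is not strongly metrically regular at zero, and $J_{\lambda F}$ has no single-valued localization there for any $\lambda>\rho$.*

**Proof.** a. Take $F(x):=s(|x_1|,x_2,\dots,x_n)$, which is an $s$-Lipschitz gradient with $\|F(x)\|=\|x\|/\rho$. Whenever $\|v\|\le s\|u\|$,
$$Q(u,v)\ge(s\|u\|-\|v\|)(\|u\|-t\|v\|)\ge0 .$$
Hence $F$ is $(s,t)$-monotone. It is maximal because $\mathrm{Id}+\lambda F$ is onto for $\lambda\in(t,1/s)$. Its range lies in a half-space, so its index is zero.

b, c. We first construct a planar mapping $G_0$ with $R=2$ or $R=3$. For (b), take $G_0(z):=z^2/|z|$ with $G_0(0):=0$. Away from the origin, its derivative has singular values one and two.

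For (c), let $e_j$ be the unit vector at angle $j\pi/3$, $j=0,\dots,5$, and let $(\xi,\eta)$ be coordinates in the positively oriented orthonormal frame $(e_j,e_j^\perp)$. On the sector $\sqrt3|\eta|\le\xi$, put
$$g_0:=\frac{(-1)^j}2\,(\xi^2-3\eta^2).\tag{9}$$
Adjacent pieces vanish on their common ray and are odd reflections of each other across it. Thus $g_0$ is $C^1$. On each sector, $G_0:=\nabla g_0$ is linear with singular values one and three. It reverses orientation and maps the sector onto the sector of opening $2\pi/3$ centered on $(-1)^je_j$.

In both cases, $G_0$ is $R$-Lipschitz and satisfies $\|G_0(x)\|\ge\|x\|$. It is a two-sheeted covering of the plane branched at the origin, so $|\operatorname{ind}(G_0)|=2$. Its local inverses are nonexpansive. Every segment starting at $G_0(x)$ therefore lifts to a path from $x$ that is no longer than the segment. Hence $G_0$ is metrically regular with modulus at most one.

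Let $G$ be the Cartesian product of $\lfloor n/2\rfloor$ copies of $G_0$, together with the identity of $\mathbb R$ if $n$ is odd. Define $F$ by $\operatorname{gph}F:=M^{-1}(\operatorname{gph}G)$. The claims follow from Proposition 3, equation (4), and Proposition 4. □

The next two examples show that $5/3$ remains sharp for actual subdifferentials and gradients.

**Example 1 (A Weakly Convex Function).** For $(s,t,\rho)=(5/3,0,1)$, we have $e^{2\vartheta}=2$, and $M^{-1}(a,b)$ is a fixed positive multiple of $(3a-b,3b-a)$. Up to this factor, the graph of $\nabla g_0$ over the $j$th sector is transformed into the points
$$(u,v)=\big((2\xi,6\eta),(2\xi,-10\eta)\big)\quad(j\text{ even}),\qquad(u,v)=\big((4\xi,0),(-4\xi,8\eta)\big)\quad(j\text{ odd}),$$
written in the frame $(e_j,e_j^\perp)$. These six sets form the graph of $\partial f$ for
$$f(x):=\frac43\Big(\max_{j=0,2,4}\langle x,e_j\rangle\Big)^2-\frac56\|x\|^2 .$$
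The even pieces lie over the three sectors on which $f$ is quadratic, and the odd pieces lie over its three creases. Here $\sigma=5/3$, and $\partial f$ is metrically regular at zero with modulus at most one but is not strongly regular. Scaling and separable sums show that Corollary 1 is sharp for every $\sigma>0$ and $n\ge2$.

**Example 2 (A Submonotone Gradient).** Let $\tau,\rho>0$ give $\chi>5/3$ in the submonotone case. Choose $\tau_0<\tau$ and $\rho_0<\rho$ that give $\chi=5/3$, and let $F_0$ be the corresponding planar mapping of Proposition 5(c). Its graph is a cone, so the Minty chart with $\lambda=1$ is global. The resolvent $J_{F_0}$ is piecewise linear and, since $F_0$ is potential, equals $\nabla\phi$ for some $\phi$. On $\mathbb R^2\times\mathbb R^2$, define the piecewise quadratic $C^1$ function
$$f_\epsilon(x,y):=\frac1\epsilon\langle x,y\rangle-\frac12\|x\|^2-\phi(y/\epsilon).$$
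Direct differentiation shows that $\operatorname{gph}\nabla f_\epsilon$ is the image of the graph of $F_1:=F_0\times N_{\{0\}}$ under
$$\big((u,y),(v,w)\big)\mapsto\big((u+\epsilon w,\;y+\epsilon(u+v)),\;(v-\epsilon w,\;w)\big).$$
This linear mapping tends to the identity as $\epsilon\to0$.

The mapping $F_1$ is submonotone with violation $\tau_0$. Differences $(p,q)$ of points of its graph therefore satisfy
$$\langle p,q\rangle+\tau\|p+q\|^2\ge\frac{\tau-\tau_0}{1+2\tau_0}\big(\|p\|^2+\|q\|^2\big).$$
It also satisfies (1) and the subregularity inequality with $\rho_0<\rho$. These homogeneous inequalities leave room for a small linear perturbation. Thus, for small $\epsilon>0$, the gradient $\nabla f_\epsilon$ is submonotone with violation $\tau$, and it is metrically regular and strongly subregular at zero with modulus at most $\rho$.

It is maximal because $\mathrm{Id}+\nabla f_\epsilon$ is continuous, injective, and positively homogeneous, and hence onto. The homotopy $(v-\xi\epsilon w,w)$, $\xi\in[0,1]$, shows that its multiplicity is that of $F_1$, namely two. So $5/3$ cannot be increased even for Lipschitz submonotone gradients on $\mathbb R^4$.

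## 5. Concluding Remarks

Although the thresholds do not depend on $n$, Theorem 3 is a finite-dimensional result. On $\ell_2$, the backward shift multiplied by $s$ is linear, maximal $(s,t)$-monotone, and metrically regular with modulus $1/s$, so $\chi=1$. It is nevertheless not injective.

Theorem 2 requires only that the reference zero be isolated. Theorem 3 also requires one of conditions (i)–(iii), and we claim nothing for $n\ge3$ without (i) or (ii). By Proposition 3, that case leads to the discreteness question for Lipschitz quotient mappings considered by Bates et al. [2].

We have also not determined the largest possible multiplicity above the thresholds. The three-cycle in Theorem 1 detects the first multiple zero, and it would be interesting to know whether other permutations detect the higher ones.
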